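# Separable metrics and an $O(\log^{3/2} n)$ approximation ratio for bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Lee call a metric $\varepsilon$-separable if every set of $k\ge2$ points contains two subsets of size $\Omega(k)$ at distance at least $\varepsilon k$. They use this property to bound the total edge length of a linear arrangement. We show that it bounds all edges at once: every $n$-point $\varepsilon$-separable metric has an arrangement that stretches no pair by more than $O(\log n/\varepsilon)$, and this is tight. As a consequence, graph bandwidth has a randomized $O(\log^{3/2} n)$-approximation. The best published ratio we know of is $O(\log^3 n\,(\log\log n)^{1/4})$.

## 1 Introduction

A *linear arrangement* of an $n$-element set $V$ is a bijection $\pi:V\to\{1,\dots,n\}$. The *bandwidth* of a graph $G=(V,E)$ is the least value of $\max_{uv\in E}|\pi(u)-\pi(v)|$ over all arrangements. It is NP-hard to approximate within any constant factor [6]. Replacing the maximum by a weighted sum gives the minimum linear arrangement problem (MLA).

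MLA has an $O(\sqrt{\log n}\log\log n)$-approximation, due to Feige and Lee [10] and to Charikar, Hajiaghayi, Karloff and Rao [3]. The ratios for bandwidth are much larger, and they come from volume-respecting embeddings. Feige [9] obtained $O(\log^{3.5}n\sqrt{\log\log n})$. Dunagan and Vempala [7], building on the semidefinite relaxation of [2], obtained $O(\log^3 n\sqrt{\log\log n})$, which Lee [13] lowered to $O(\log^3 n\,(\log\log n)^{1/4})$. Rao [15] gave $O(\log^3 n)$ for planar graphs, and Gupta [11] gave $O(\log^{2.5}n)$ for trees.

The analysis in [10] isolates one property of a metric, separability, that lets the rounding of Rao and Richa [16] make the average edge short. We ask whether separability also makes the *longest* edge short. It does, with a loss of $\Theta(\log n)$ in the worst case. This yields a randomized $O(\log^{3/2}n)$-approximation for bandwidth that makes no use of volumes.

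## 2 The algorithm

We use the constraints of [10], which go back to [8]. A metric $d$ on $V$ is *spreading* if distinct points are at distance at least $1$ and
$$\sum_{v\in S}d(u,v)\ge |S|^2/5\qquad\text{whenever } u\in S\subseteq V,\ |S|\ge2 .$$
It is of *negative type* if $d(u,v)=\|x_u-x_v\|_2^2$ for some vectors $x_u$. We minimize $\max_{uv\in E}d(u,v)$ over spreading metrics of negative type. This is a semidefinite program. It relaxes bandwidth because the metric $|\pi(u)-\pi(v)|$ is feasible for every arrangement $\pi$ [10].

Fix a balance constant $\beta\in(0,\frac12]$. The metric is *$\varepsilon$-separable* if every $S\subseteq V$ with $|S|\ge2$ has subsets $A,B$ with
$$|A|,|B|\ge\beta|S|\qquad\text{and}\qquad d(A,B)\ge\varepsilon|S| .$$
The *stretch* of $\pi$ is $\max_{u\ne v}|\pi(u)-\pi(v)|/d(u,v)$. Our main result, proved in Section 3, is the following.

**Theorem 2.1.** *Every $\varepsilon$-separable metric on $n\ge2$ points has an arrangement of stretch $O(\log n/\varepsilon)$, where the constant depends only on $\beta$. Given an efficient procedure for finding the sets $A,B$, such an arrangement can be found in expected polynomial time.*

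Separability is also necessary. If $\pi$ has stretch $L$, then the first and last $\lceil|S|/4\rceil$ points of each $S$ show that $d$ is $\frac1{4L}$-separable with $\beta=\frac14$. So separability determines the optimal stretch up to a factor $O(\log n)$. Section 4 shows that this factor cannot be reduced.

For the solution of the relaxation, separability comes from the techniques of Arora, Rao and Vazirani [1].

**Theorem 2.2** ([10, Theorem 2.2]). *For some absolute constant $\beta>0$, all $n$-point spreading metrics of negative type are $\Omega(1/\sqrt{\log n})$-separable, and the sets $A,B$ can be found efficiently.*

**Corollary 2.3.** *Every $n$-point spreading metric of negative type has an arrangement of stretch $O(\log^{3/2}n)$, computable in expected polynomial time. Hence bandwidth has a randomized $O(\log^{3/2}n)$-approximation.*

The guarantee holds pair by pair. The same ratio therefore applies to every efficiently computable monotone norm of the vector of edge lengths: minimize that norm over the same constraints and round.

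Theorem 2.1 also applies to planar graphs. For a connected graph with shortest-path metric $d_G$ and balls $B(u,r)$, the *local density* $D=\max_{u,r\ge1}(|B(u,r)|-1)/2r$ is a lower bound on the bandwidth, and $2D\cdot d_G$ is spreading. Planar spreading metrics are $\Omega(1)$-separable [12, 16]; see [10, Section 2]. So planar graphs have bandwidth $O(D\log n)$.

## 3 Proof of Theorem 2.1

We place one point per unit of time, so positions are times. The starting point is recursive cutting, as in [14], along level sets of distance functions, as in [16]. Recursive cutting alone fails, because two close points on opposite sides of a cut may be placed far apart. Each cut therefore starts a *fire*, which demands that a point at distance $t$ from the cut be placed within time $O(t\log n)$.

Many points may fall due together. We package them into jobs, and the boundary of each job starts a further fire. A fire passes quickly over crowded levels, so at any given time it is unlikely to have offspring. The fires descending from one cut then form a subcritical branching process, and only $O(\log n)$ cuts matter at a time.

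We use two standard tools from analysis, the Hardy–Littlewood maximal inequality and the Whitney decomposition [17]. The random speed given to each fire resembles Gupta's random stretching of paths [11].

Rescale $d$ so that $\varepsilon=1$. Choose a positive integer $q$ with $700(8q+32)(1-\beta)^q\le1$, and define the constants
$$c=8q+32,\qquad M=700c,\qquad k=2^q,\qquad p=4^{-36k-2}.$$
The following parameters are all $\Theta(\log n)$:
$$n_0=7\lceil1/\beta\rceil(1+\log_2n),\quad \Lambda=\lceil n_0+\log_2(8n)\rceil,\quad \omega=\lceil9\Lambda/\beta\rceil,\quad \sigma=M\omega,\quad K=\sigma/p .$$
We construct an arrangement of stretch at most $5K$.

### Thin cuts

For an interval $I$, let $jI$ be the closed interval with the same center and $j$ times the length. Given $X\subseteq V$ and $g:X\to\mathbb R$, write $\nu(J)=|g^{-1}(J)|$. A real number is *$\lambda$-heavy* if it lies in a bounded open interval $J$ with $\nu(J)>\lambda|J|$.

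The $\lambda$-heavy numbers form an open set containing all values of $g$. This set has measure at most $2|X|/\lambda$, because each of its compact subsets is covered by finitely many such intervals $J$, with no point in more than two of them. If a closed interval $J$ contains a number that is not $\lambda$-heavy, then $\nu(J)\le\lambda|J|$.

For $Q\subseteq X$ and $u\in X$, let $\Delta_Q(u)$ be the distance from $u$ to the opposite side of the cut $(Q,X\setminus Q)$. If both sides are nonempty, then $\Delta_Q$ is positive and $1$-Lipschitz on $X$. Otherwise $\Delta_Q=\infty$.

**Lemma 3.1.** *Every $S\subseteq V$ with $|S|\ge2$ has a cut $(Q,S\setminus Q)$, with both sides of size at least $\beta|S|$, such that $|\{u\in S:\Delta_Q(u)\le t\}|\le8t$ for all $t>0$.*

*Proof.* Take $A,B$ from the definition of separability, and let $g=d(\cdot,A)$ on $S$. Some $y\in(0,|S|)$ is not $4$-heavy. The set $Q=\{g<y\}$ contains $A$ and misses $B$. If $\Delta_Q(u)\le t$, then $|g(u)-y|\le t$. $\square$

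**Lemma 3.2.** *Let $g:X\to\mathbb R$ be $1$-Lipschitz, and let $I$ be an interval of length $\ell$ with $\nu(3I)\le M\ell$. Then $g^{-1}(I)$ is covered by at most $k$ sets $Q\subseteq g^{-1}(2I)$, each satisfying*
$$|\{u\in X:\Delta_Q(u)\le t\}|\le ct\qquad(0<t\le\ell/2).$$

*Proof.* Apply Lemma 3.1 recursively to $g^{-1}(3I)$, to depth $q$, leaving singletons uncut. This gives at most $k$ cells. By the choice of $q$, each cell $Z$ is a singleton or has at most $\ell$ points.

For a singleton, take $Q=Z\cap g^{-1}(I)$. Otherwise, the numbers that are $8$-heavy for $g|_Z$ have measure at most $\ell/4$. Choose $y_-$ and $y_+$ outside this set, in the left and right components of $2I\setminus I$, and take $Q=\{u\in Z:y_-<g(u)<y_+\}$.

Suppose $\Delta_Q(u)\le t\le\ell/2$. Then $u$ belongs to a pair $v\in Q$, $w\in X\setminus Q$ with $d(v,w)\le t$, and both points lie in $g^{-1}(3I)$. If $w\in Z$, then $u\in Z$ and $g(u)$ is within $t$ of $y_-$ or $y_+$. There are at most $32t$ such points $u$. If $w\notin Z$, then one of the at most $q$ cuts leading to $Z$ separated $v$ from $w$. This accounts for at most $8qt$ points $u$. $\square$

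### Fires

A *job* is a nonempty set $Q\subseteq V$ with a real *release time* $r$. Its *window* is $[r,\,r+\omega|Q|]$, and the right endpoint is its *deadline*.

A *fire* is a tuple $(X,g,a,b)$. Here $X\subseteq V$, the numbers $a<b$ are times, and $g:X\to(0,\infty)$ is $1$-Lipschitz with
$$|\{u\in X:g(u)\le t\}|\le ct\qquad\text{for all }t>0 .$$
The fire starts at time $a$, and it will be able to rely on all of $X$ being placed by time $b$. It produces jobs and further fires in four steps.

1. *Crowded levels.* Let $\Omega$ be the set of $8c$-heavy numbers. Then
$$\Omega\subset(0,\infty)\qquad\text{and}\qquad|\Omega\cap[0,t]|\le t/2\quad(t>0).\tag{1}$$
Indeed, an interval $J$ with $\nu(J)>8c|J|$ satisfies $8|J|<\sup J$. So it lies in $(0,\infty)$, and if it meets $[0,t]$, then it lies in $(0,2t)$. Now apply the maximal inequality to the at most $2ct$ points with $g\le2t$.

2. *Blocks.* Let $\delta(y)$ be the distance from $y$ to $\mathbb R\setminus\Omega$. A *block* is a maximal dyadic interval $I=[z,z+\ell)$ on which $\delta\ge20\ell$. The blocks partition $\Omega$. By maximality, and because $0\notin\Omega$,
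$$20\ell\le\delta\le42\ell\ \text{ on }I,\qquad \ell\le z/20,\qquad\nu(3I)\le 8c\cdot84\ell\le M\ell .\tag{2}$$
For $v\in X$, let $e(v)$ be the right endpoint of the block containing $g(v)$, so that $e(v)\le g(v)+\delta(g(v))/20$. If $g(u)\in3I$, then $|g(v)-z|\le2\ell+d(u,v)$, and hence $\delta(g(v))\le44\ell+d(u,v)$. Therefore
$$e(v)\le\tfrac{21}{20}\,g(v),\qquad\text{and}\qquad e(v)\le z+5\ell+2d(u,v)\ \text{ whenever } g(u)\in3I .\tag{3}$$

3. *The clock.* Draw $\alpha$ uniformly from $[1,2]$, independently for each fire, and set
$$\varphi(t)=\alpha\bigl(\sigma\,|[0,t]\cap\Omega|+K\,|[0,t]\setminus\Omega|\bigr).$$
The slope of $\varphi$ lies between $\sigma$ and $2K$, and it is at most $2\sigma$ on $\Omega$. By (1), $\varphi(t)\ge Kt/2$. The block $I=[z,z+\ell)$ is *reached* at time $r=a+\varphi(z)$. It is *active* if it contains a value of $g$ and $r<b$. By (2), an active block satisfies
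$$z<\frac{2(b-a)}K,\qquad\frac1M\le\ell\le\frac{b-a}{10K}.\tag{4}$$

4. *Jobs and children.* Apply Lemma 3.2 to each active block $I$. Each nonempty set $Q$ it returns becomes a job, released at the time $r$ when $I$ is reached. Since $|Q|\le M\ell$, its window has length at most $\sigma\ell$. With this job we create the *child* fire
$$(X',\ \Delta_Q,\ r,\ r+10\sigma\ell),\qquad X'=\{u\in X:\Delta_Q(u)\le\ell/2\},$$
where $\Delta_Q$ refers to the cut $(Q,X\setminus Q)$. Lemma 3.2 shows that this is a fire. Also $X'\subseteq g^{-1}(3I)$.

The *family* of a fire consists of its own jobs and those of all its descendants.

**Lemma 3.3.** *The family of a fire $F=(X,g,a,b)$ has $O(b-a)$ jobs, and all their windows lie in $(a,\ a+1.1(b-a)]$. For each real $x$, the number $N_F(x)$ of these windows that contain $x$ satisfies $\mathbb E\,2^{N_F(x)}\le2$.*

*Proof.* By (4), a child has duration $10\sigma\ell\le p(b-a)$, and a fire with $b-a<10K/M$ has no active block. So the recursion ends, and we may use induction on the duration.

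The active blocks of $F$ have total length at most $3(b-a)/K$. The active blocks of the children of a block of length $\ell$ thus have total length at most $30kp\ell\le\ell/2$. Summing over generations and using $\ell\ge1/M$, the family has at most $6kM(b-a)/K$ jobs.

Consider an active block reached at time $r$. By induction, the windows of its jobs and of its children's families lie in $[r,r+11\sigma\ell]$. We have $a<r<b$ and $11\sigma\ell\le1.1p(b-a)$, which proves the claim about windows.

For the last claim, assume $\tau=x-a>0$ and let $y=\varphi^{-1}(\tau)$. A block $[z,z+\ell)$ can contribute to $N_F(x)$ only if $y\in[z,z+11\ell]$. In that case (2) gives $9\ell\le\delta(y)\le53\ell$. Hence $N_F(x)=0$ unless $y\in\Omega$. If $y\in\Omega$, there are at most three choices of $\ell$, and at most twelve of $z$ for each, so at most $36$ blocks contribute.

Write $\varphi=\alpha\varphi_0$ and $t=\varphi_0^{-1}(\tau)$. By (1),
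$$|\varphi_0(\Omega)\cap[0,\tau]|\le\sigma t/2\le p\tau .$$
The variable $\tau/\alpha$ lies in $[\tau/2,\tau]$ and has density at most $4/\tau$. So $\Pr[y\in\Omega]\le4p$.

Conditioned on $\alpha$, the families of the children are independent. Each of the at most $36k$ relevant jobs contributes a factor of at most $2$ for its own window, and an expected factor of at most $2$ for its child. Therefore
$$\mathbb E\,2^{N_F(x)}\le1+4p\cdot4^{36k}\le2 .\qquad\square$$

### The arrangement

We keep a stack of sets and an integer time $x$, equal to the number of points placed so far. A set does not change while it is on the stack, even as its points are placed.

Whenever a set $S$ with $|S|\ge2$ is pushed, we cut it into two *sides* $Q$ and $S\setminus Q$ by Lemma 3.1. We then start the *primary* fire $(S,\Delta_Q,x,x+2|S|)$ and generate its whole family. A job is *waiting* if its release time is at most $x$ and it has not yet been selected by rule 2 below.

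At time $0$ we push $V$. Until the stack is empty, we let $S$ be the top set and apply the first rule that fits.

1. If all points of $S$ are placed, pop $S$.
2. If some waiting job has size at most $|S|/6\Lambda$, select a smallest waiting job and push the set of its unplaced points.
3. If $S=\{u\}$, increase $x$ by one and set $\pi(u)=x$.
4. Choose a side of $S$ that has unplaced points, and push the set of these points.

Each set on the stack is at most $1-\beta$ times as large as the one below it. A set of size $s$ stays for at least $s$ time steps, since all its points are unplaced when it is pushed. Thus only $O(n\log n)$ nonempty sets are pushed. By Lemma 3.3 there are polynomially many jobs, and the procedure always ends with an arrangement.

**Lemma 3.4.** *With probability at least $\frac12$, no integer lies in more than $\Lambda$ windows.*

*Proof.* Fix an integer $x$. Call the primary fire of $S$ *relevant* if $S$ was pushed during $[x-3|S|,x]$. By Lemma 3.3, only the families of relevant fires have windows containing $x$.

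Consider the relevant fires with $2^j\le|S|<2^{j+1}$. The first $2^j$ steps that each such $S$ spends on the stack lie among $7\cdot2^j$ fixed consecutive steps. At most $\lceil1/\beta\rceil$ sets in this size range are on the stack together. So there are at most $7\lceil1/\beta\rceil$ such fires, and at most $n_0$ relevant fires in any execution.

Relevance is determined when a primary fire starts, and its family uses fresh randomness. By Lemma 3.3, the running product of $2^{N_F(x)-1}$ over relevant fires $F$ is a supermartingale. The total number $N(x)$ of windows containing $x$ therefore satisfies $\mathbb E\,2^{N(x)}\le2^{n_0}$, and $\Pr[N(x)>\Lambda]\le1/8n$. All windows lie in $(0,4n]$, so a union bound finishes the proof. $\square$

From now on assume that the event of Lemma 3.4 holds. The window of a job $Q$ contains at least $\omega|Q|$ integers. It follows that the jobs of size at most $m$ whose windows meet a given interval of length $T$ have total size at most
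$$\Lambda T/\omega+3\Lambda m .\tag{5}$$
Indeed, there are no such jobs if $m<1$, and otherwise their windows lie in an interval containing at most $T+2\omega m+1$ integers.

**Lemma 3.5.** *(a) Every point of a job is placed by the deadline of that job. (b) If $S$ is pushed at time $a$, then every point of $S$ is placed by time $a+2|S|$.*

*Proof.* (a) Suppose not. Let $Q$ be a violating job with the earliest deadline, and let it have size $m$ and release time $r$. Consider the period from time $\lceil r\rceil$ to time $\lfloor r+\omega m\rfloor$, in which at least $\omega m-1$ points are placed. Throughout the period, $Q$ is waiting or its pushed set is on the stack. Call a set *old* if it was on the stack when the period began. When a point $u$ is placed during the period, there are two cases.

1. *The stack contains a set pushed by rule 2 during the period.* The topmost such set contains $u$. Let $Q'$ be its job. When $Q'$ was selected, $Q$ was waiting or was lower on the stack, so $|Q'|\le m$. The deadline of $Q'$ has not passed when $u$ is placed, by the choice of $Q$. So its window meets $[r,r+\omega m]$. By (5), this case accounts for at most $4\Lambda m$ points.

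2. *The stack contains no such set.* Then $Q$ has been waiting since the period began, and $u$ lies in the topmost old set $S$. Either $S=\{u\}$, or rule 4 was applied to $S$ while $Q$ was waiting. In both cases $|S|<6\Lambda m$. The old sets with fewer than $6\Lambda m$ points have total size at most $6\Lambda m/\beta$.

Hence $\omega m-1\le4\Lambda m+6\Lambda m/\beta$, which contradicts the choice of $\omega$.

(b) Otherwise $S$ stays on the stack for $2|S|$ steps, in which fewer than $|S|$ of its own points are placed. Every other point placed in these steps belongs to a job of size at most $|S|/6\Lambda$ that was selected after $S$ was pushed. By (a), the window of that job meets $[a,a+2|S|]$. By (5), there are at most $2\Lambda|S|/\omega+|S|/2\le|S|$ such points, a contradiction. $\square$

### The stretch

**Lemma 3.6.** *For every fire $(X,g,a,b)$ of the execution and every $v\in X$, we have $\pi(v)\le b$ and $\pi(v)\le a+\varphi(e(v))$.*

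*Proof.* For any fire, the first bound implies the second. Indeed, if the block containing $g(v)$ is not active, then $b\le a+\varphi(e(v))$. If it is active, then $v$ lies in one of its jobs, and Lemma 3.5(a) gives $\pi(v)\le r+\sigma\ell\le a+\varphi(e(v))$.

The first bound holds for primary fires by Lemma 3.5(b). Suppose it holds for a fire, and let $v$ belong to a child arising from the block $I=[z,z+\ell)$, reached at time $r$. Then $g(v)\in3I$, so (3) gives $e(v)\le z+5\ell$. Since $[z,z+5\ell]\subset\Omega$, the second bound for the parent gives $\pi(v)\le r+10\sigma\ell$. This is the first bound for the child. $\square$

Together with (3), the lemma gives two estimates for every fire and every $v\in X$. The first is
$$\pi(v)\le a+3K\,g(v).\tag{6}$$
For the second, let $I$ be a block of length $\ell$ reached at time $r$, and let $g(u)\in3I$. Then $\pi(v)\le r+10\sigma\ell+4Kd(u,v)$, and so
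$$\pi(v)\le r+5K\,d(u,v)\qquad\text{if }d(u,v)\ge\ell/4 .\tag{7}$$

For $U\subseteq Y\subseteq V$, call $(U,Y)$ *safe at time $t$* if
$$\pi(v)\le t+5K\,d(u,v)\qquad\text{for all }u\in U,\ v\in V\setminus Y .$$
The *range* $R$ of a fire is the union of the sets $g^{-1}(3I)$ over its active blocks. It contains the fire's own jobs and the point sets of its children.

**Lemma 3.7.** *For every pushed set $S$, the pair $(S,S)$ is safe at the time of the push. For every job $Q$, the pair $(Q,Q)$ is safe at its release time. For every fire $(X,g,a,b)$, the pair $(R,X)$ is safe at time $a$.*

*Proof.* We use induction in order of creation. The claim for $V$ is vacuous, and the claim for a primary fire follows from the claim for its set. Three cases remain.

1. *A set pushed at time $x$.* Points $v$ that are already placed have $\pi(v)\le x$ and need no argument. If rule 2 was used, every other $v$ outside the set lies outside the selected job, and the claim for that job applies. Suppose rule 4 was applied to $S$. Points outside $S$ are covered by the claim for $S$. If $v$ is on the other side of $S$, then its distance to the chosen side is at most $d(u,v)$, and (6) applies to the primary fire of $S$.

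2. *A job $Q$ of a fire $(X,g,a,b)$, from a block of length $\ell$ reached at time $r$.* Let $u\in Q$ and $v\notin Q$. If $v\notin X$, use the claim for the fire, as $u\in R$ and $a\le r$. If $v\in X$ and $d(u,v)\ge\ell/4$, use (7). Otherwise $\Delta_Q(v)\le d(u,v)<\ell/4$. Then $v$ belongs to the child created with $Q$, and (6) for that child gives $\pi(v)\le r+3Kd(u,v)$.

3. *The child created with such a job $Q$, with point set $X'$.* Let $u$ be in the range of the child, and let $v\notin X'$. If $v\notin X$, use the claim for the parent, as $u\in X'\subseteq R$. Suppose $v\in X$, so that $\Delta_Q(v)>\ell/2$. Applying (2) and (4) to the child, whose duration is $10\sigma\ell$, gives $\Delta_Q(u)\le22p\ell\le\ell/4$. Since $\Delta_Q$ is $1$-Lipschitz on $X$, we have $d(u,v)\ge\ell/4$, and (7) applies to the parent. $\square$

Every singleton $\{u\}$ is pushed at some time before $\pi(u)$. Lemma 3.7 therefore gives $\pi(v)\le\pi(u)+5Kd(u,v)$ for all $u\ne v$. By symmetry, the stretch is at most $5K=O(\log n)$.

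It remains to consider the running time. A set of heavy numbers is a union of at most $n$ intervals, and it can be computed by examining all pairs of values of $g$. We may draw $\alpha$ from a uniform grid of spacing $p/n$. This raises the probability bound $4p$ in Lemma 3.3 to at most $5p$, which the choice of $p$ allows. One execution thus takes polynomial time, and we repeat until the event of Lemma 3.4 occurs. This proves Theorem 2.1. $\square$

## 4 Tightness of Theorem 2.1

Trees of bounded local density and unbounded bandwidth are due to Chvátalová [5]; see also Chung and Seymour [4]. We recall such a family and check that it is separable.

**Proposition 4.1.** *For infinitely many $n$, there is an $n$-vertex tree whose metric is $\frac1{68}$-separable with $\beta=\frac14$, and on which every arrangement has stretch $\Omega(\log n)$.*

*Proof.* Let $T_0$ be a single vertex. Form $T_{j+1}$ by joining a new root to the roots of three copies of $T_j$ by paths of length $6^j$. Then $|T_j|\le6^j$.

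A ball of radius $r\ge1$ in $T_j$ has at most $17r$ vertices. To see this, take $i$ with $6^{i-1}\le2r<6^i$. The claim is trivial if $i>j$. Otherwise the ball meets at most one copy of $T_i$, which has at most $12r$ vertices. Outside these copies it contains at most one branching vertex, of degree at most four, and hence at most $4r+1$ vertices.

Let $S$ have $s$ points. If $s<68$, a split into two nearly equal parts gives the separated sets. Otherwise take a vertex $w$ such that each component of $T_j-w$ has at most $s/2$ points of $S$. Discard the at most $s/4$ points within distance $s/68$ of $w$, and group the rest by component. Add groups to $A$ in decreasing order of size until $|A|\ge s/4$. Then $|A|\le s/2$, so the remaining groups form a set $B$ with $|B|\ge s/4$. Every path from $A$ to $B$ passes through $w$, so $d(A,B)\ge s/68$.

Now let $\pi$ have stretch $L$. We claim that for every copy of $T_i$, some number $y$ between its least and greatest positions is within $L$ of $i+1$ of its positions. This is clear for $i=0$. For the step, let $y_1\le y_2\le y_3$ be the numbers for the three subcopies. The first has a vertex at position at most $y_2$, and the third has a vertex at position at least $y_2$. The path between these vertices avoids the second subcopy and contains a vertex within $L$ of $y_2$, which proves the claim. Hence $2L+1\ge j+1$, and $L\ge\frac12\log_6n$. $\square$

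Rescaling shows that the bound $O(\log n/\varepsilon)$ is tight for every $\varepsilon$. A constant multiple of this tree metric is also spreading and of negative type. So the worst-case integrality gap of the relaxation in Section 2 lies between $\Omega(\log n)$ and $O(\log^{3/2}n)$. We do not determine its exact order.
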